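# The Exact Detection Boundary for Online Change Detection with an Unknown System Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Online change detection (OCD) in a linear system must separate an injected attack from the system's own dynamics. The task arises in smart grids and MIMO links, where the states are arbitrary and the system matrix is not known precisely. Existing analyses of this model guarantee only a delay proportional to the false alarm period, and they give no lower bound. This paper determines the detection boundary, including its constant. The least attack energy detectable within $n$ samples is, to first order, a weighted chi-square quantile whose weights come from an errors-in-variables leverage matrix. The result holds in every dimension and for every state trajectory whose pre-change part determines the column space consistently. One polynomial-time detector attains the boundary, and its false alarm guarantee needs no assumption on the matrix or the states. The boundary gives explicit minimax delays and the exact amount of history that detection requires.

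## 1. Introduction

An OCD procedure should react quickly to a change and rarely raise a false alarm. In a dynamic linear system, the observation $y^{(t)}$ is a noisy version of $H\theta^{(t)}$, and the state $\theta^{(t)}$ may move arbitrarily. An attack is therefore visible only through its component outside the column space of $H$. If $H$ is slightly wrong, a large legitimate state leaks into that component and imitates an attack.

Huang, Yang, Zhu and Chen (2024) formulated OCD with an uncertain $H$ and asked for provable robustness and optimality. Their theorems concern the optimization problem that defines each increment of their statistic. They do not address the trade-off between delay and false alarms. The increments are nonnegative, and in their Figure 1 the delay stays at about two thirds of the false alarm period. The basic question remains: how quickly can an attack be detected when $H$ is unknown? We answer it as follows.

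- **Robustness without assumptions.** We construct a detector whose probability of a false alarm at any given time is at most $1/\gamma$. This holds for every system matrix and every state sequence, however large or degenerate. The detector can run asynchronously across workers.
- **Optimality with the exact constant.** The detector finds every attack whose energy slightly exceeds an explicit quantity $Q_{\log\gamma}(I+\Gamma)$, where $\Gamma$ is a leverage matrix. No detector can guarantee this slightly below that quantity, even one that knows $\Gamma$, the change time and a close approximation to $H$.
- **Explicit delay laws.** In high dimension, the reciprocal of the minimax delay is essentially its value for known $H$ minus the squared leverage. In fixed dimension there are three phases, in which ignorance of $H$ costs nothing, costs an explicit factor, or hides the attack.

## 2. Related Work

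Classical robust OCD relies on least favorable distributions (Unnikrishnan et al., 2011). Saha and Ramdas (2026) and Bhattacharyya and Ramdas (2026) learn an unknown pre-change law from the stream. Those results require that law to be constant in time, which excludes arbitrary states. Our false alarm criterion follows Lai (1998).

For linear systems with time-varying states, Li et al. (2015) and Zhang and Wang (2018) assume that $H$ is known. Xie et al. (2018) treat i.i.d. Gaussian signals with a known pre-change subspace. Li et al. (2026) detect attacks through an estimated null space and use Davis–Kahan bounds. The closest work is the sequel to Huang et al. (2024) by Zhu et al. (2025). For bounded observations, it guarantees a false alarm period $\gamma$ with a threshold proportional to $\gamma$. Its delay bound is then also proportional to $\gamma$. We know of no earlier matching bounds for this model.

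Several ingredients below are borrowed. Leverage is classical in monitoring regressions with *observed* regressors (Brown et al., 1975; Chu et al., 1996). The variance of principal components goes back to Anderson (1963), and Cai and Zhang (2018) found the minimax rate for estimating the column space. Koltchinskii and Lounici (2016) and Xia (2021) study the bias of spectral projectors. Removing bias with imaginary noise is due to Stefanski (1989); see also Novick and Stefanski (2002). We use the Riccati equation for invariant subspaces (Stewart, 1973), a concentration argument in the spirit of Adamczak (2015), and priors of the kind used by Ingster and Suslina (2003).

## 3. Problem Statement

We observe
$$y^{(t)}=H\theta^{(t)}+a^{(t)}\mathbf 1\{t>\nu\}+z^{(t)},\qquad t=1,2,\dots\tag{1}$$
The $z^{(t)}$ are i.i.d. $\mathcal N(0,I_M)$. The unknown matrix $H\in\mathbb R^{M\times N}$ has known rank $N<M$ and belongs to an uncertainty set $\mathcal U$. Put $d=M-N$, and let $P_H$ project onto the column space of $H$.

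The states $\theta^{(t)}$ and attacks $a^{(t)}$ are arbitrary deterministic sequences. Random sequences independent of the noise are covered by conditioning. Any part of an attack inside the column space can be absorbed into the state, so we adopt the convention $\|P_Ha^{(t)}\|\le\|P_H^\perp a^{(t)}\|$. A *scenario* is a choice of $H$, $\nu$, states and attacks.

**Definition 3.1.** The class $\mathcal C_\gamma(\mathcal U)$ consists of the possibly randomized stopping times $T$ such that, when no change occurs, $\mathbb P(T=t)\le1/\gamma$ for all $t$, all $H\in\mathcal U$ and all state sequences.

Such a rule has false alarm period at least $\gamma/2$. It stops by time $\nu$ with probability at most $\nu/\gamma$. We ask when it can stop by time $\nu+n$, in terms of the attack energy
$$\mathcal E=\sum_{t=\nu+1}^{\nu+n}\|P_H^\perp a^{(t)}\|^2 .$$
The answer must depend on the history. For $\nu=0$, an attack $a^{(t)}=\Delta H\theta^{(t)}$ produces exactly the no-change data of the matrix $(I+\Delta)H$, and it can be arbitrarily large while $\Delta$ is small.

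## 4. Leverage and the Detection Boundary

Let $A=\sum_{t\le\nu}(H\theta^{(t)})(H\theta^{(t)})^\top$, and let $\alpha$ be its $N$-th largest eigenvalue. Define
$$s^2=\frac{\alpha^2}{\alpha+\nu},\qquad J=A^++\nu(A^+)^2,$$
$$\Gamma_{ij}=(H\theta^{(\nu+i)})^\top J\,H\theta^{(\nu+j)}\quad(1\le i,j\le n),\qquad W=I_n+\Gamma .$$

We call $s$ the *excitation*. For $N\le\min(\nu/16,M/2)$, the minimax squared $\sin\Theta$ error in estimating the column space has order $\min(M/s^2,1)$ (Cai and Zhang, 2018, Theorems 3 and 4). Our only substantive hypothesis will be $s^2\gg M+\log\gamma$, which is this consistency condition at confidence level $1-1/\gamma$.

We call $\Gamma$ the *leverage matrix*. The term $A^+$ gives the usual regression leverage. The term $\nu(A^+)^2$ is the price of not observing the states.

Let $\psi(u)=-u-\log(1-u)$ and $\varphi(e)=e-\log(1+e)$. For $L>0$ and $W\succeq0$ with eigenvalues $w_i$, set $Q_L(0)=0$ and otherwise
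$$Q_L(W)=\min_{0<u<1/\|W\|}\frac{2L+d\sum_i\psi(uw_i)}{u}.\tag{2}$$
This is the Chernoff bound on the upper $e^{-L}$ quantile of $\sum_iw_i(\chi^2_{d,i}-d)$.

**Lemma 4.1.**

(a) $Q_L(W)=\max\{d\sum_ie_iw_i:\ e_i\ge0,\ d\sum_i\varphi(e_i)\le2L\}$.

(b) $Q_L$ is monotone in the Loewner order, subadditive and positively homogeneous. For $c\ge1$, $Q_L\le Q_{cL}\le cQ_L$.

(c) $\max\{2\sqrt{dL}\|W\|_F,\,2L\|W\|\}\le Q_L(W)\le2\sqrt{dL}\|W\|_F+2L\|W\|$.

## 5. Asynchronous Distributed Method

A natural statistic is the energy of the new samples outside the principal subspace of the old ones. Its bias, roughly $d\operatorname{tr}\Gamma$, can be much larger than $Q_L(W)$. We remove the bias to all orders by adding independent *imaginary* noise to the history. The total noise is then circularly symmetric, so nonconstant holomorphic terms in the expansion of the projector average to zero.

**Algorithm 1.** Fix $\varepsilon>0$. Put $m=\lceil\varepsilon^{-4}\rceil$ and $L_n=\log(\gamma n(n+1))$. Along with each observation, draw $m$ independent $\mathcal N(0,I_M)$ vectors. At time $t$, perform the following steps for each split $t=\nu+n$ with $\nu\ge N$ and $n\ge1$. Let $Y$ hold the first $\nu$ observations and $Z$ the last $n$. Let $E^{(1)},\dots,E^{(m)}\in\mathbb R^{M\times\nu}$ hold the synthetic vectors up to time $\nu$.

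1. *Check the excitation.* Let $\sigma_i$ and $v_i$, $i\le N$, be the leading singular values and left singular vectors of $Y$. Put $\hat\alpha_i=(\sigma_i^2-\nu)_+$ and $\hat s^2=\hat\alpha_N^2/(\hat\alpha_N+\nu)$. Skip the split if $\hat s^2<\varepsilon^{-4}(M+L_n)$.
2. *Estimate the leverage.* Put $\hat J=\sum_{i\le N}(\hat\alpha_i+\nu)\hat\alpha_i^{-2}v_iv_i^\top$. Let $\hat\lambda_1,\dots,\hat\lambda_n$ be the positive eigenvalues of $\hat J^{1/2}(ZZ^\top-nI)\hat J^{1/2}$, padded with zeros. Put $\hat W=\operatorname{diag}(1+\hat\lambda_i)$.
3. *Compute the debiased residual.* Form $(Y+\mathrm iE^{(r)})(Y+\mathrm iE^{(r)})^\top$, with no complex conjugation. Let $\Pi_r$ be its spectral projector for the $d$ eigenvalues of smallest modulus. Skip the split if a tie leaves $\Pi_r$ undefined. Put
$$\Lambda=\frac1m\sum_{r=1}^m\operatorname{Re}\operatorname{tr}(Z^\top\Pi_rZ)-nd .$$
4. *Decide.* Stop if $\Lambda>(1+\varepsilon)Q_{L_n}(\hat W)$.

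Call the resulting stopping time $T_\varepsilon$. Its cost per observation is polynomial in $M$, $t$ and $1/\varepsilon$. It does not use $\mathcal U$.

Suppose now that workers hold disjoint sets of coordinates and draw their own synthetic noise. Algorithm 1 is invariant under a common rotation of all real and synthetic vectors. It therefore depends only on their inner products, and each inner product is a sum of local ones. If every worker reports its outstanding local inner products at least once every $\tau$ sampling periods, the master declares the alarm between times $T_\varepsilon$ and $T_\varepsilon+\tau$. Asynchrony thus adds at most $\tau$ to the delay and cannot shorten the false alarm period.

## 6. Theoretical Analysis

There are universal constants $\varepsilon_0,C_1>0$ for which the next two theorems hold whenever $\varepsilon\le\varepsilon_0$ and $\log\gamma\ge\varepsilon^{-4}$.

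**Theorem 6.1 (Robustness).** $T_\varepsilon\in\mathcal C_\gamma(\mathcal U)$ for every $\mathcal U$, including the set of all matrices of rank $N$.

**Theorem 6.2 (Detection).** For every scenario and every $n$ with
$$s^2\ge4\varepsilon^{-4}(M+L_n)\qquad\text{and}\qquad\mathcal E\ge(1+C_1\varepsilon)\,Q_{L_n}(W),$$
we have $\mathbb P(T_\varepsilon\le\nu+n)\ge1-\gamma^{-\varepsilon^2/2}$.

The converse holds near each individual trajectory.

**Theorem 6.3 (Optimality).** For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Fix $H$, $\nu$, $n$ and the states, and put $L=\log(\gamma/n)$. Suppose that $L\ge C_\varepsilon$, that $s^2\ge C_\varepsilon(M+L)$, and that $\mathcal U\supseteq\{(I+\Delta)H:\|\Delta\|\le\varepsilon\}$. Then for every $T\in\mathcal C_\gamma(\mathcal U)$ there is a scenario with matrix in $\mathcal U$ such that
$$\mathcal E\ge(1-\varepsilon)\,Q_L(W)\qquad\text{and}\qquad\mathbb P(\nu<T\le\nu+n)\le\varepsilon .$$
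This scenario has the given change time and post-change states, and its excitation is at least $(1-\varepsilon)s$. Its matrices $\sum_{t\le\nu}\theta^{(t)}\theta^{(t)\top}$ and $\Gamma$ are within factors $1\pm\varepsilon$ of the given ones in the Loewner order.

Let $\gamma\to\infty$ with $\nu=o(\gamma)$, $n=\gamma^{o(1)}$ and $s^2/(M+\log\gamma)\to\infty$. Both $L_n$ and $\log(\gamma/n)$ are then asymptotic to $\log\gamma$. Since $\varepsilon$ is arbitrary, Lemma 4.1(b) identifies the detection boundary as
$$\boxed{\ \mathcal E^*=(1+o(1))\,Q_{\log\gamma}(I+\Gamma).\ }$$
There is no restriction on the ratio $N/d$, the condition number of $A$, or the size of the post-change states. An uncertainty set containing a fixed relative neighborhood of $H$ gives no first-order advantage over knowing nothing about $H$. The proofs are in Appendices A–C.

## 7. Minimax Delay

Let $\mathcal U$ be the set of all matrices of rank $N$, and put $L=\log\gamma$. Fix $\nu\ge N$, an excitation level $s_0$ and a leverage level $h\ge0$. Let $\mathcal S_n(\rho)$ be the set of scenarios with change time $\nu$ and
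$$s\ge s_0,\qquad\operatorname{tr}\Gamma\le nh,\qquad\mathcal E\ge n\rho^2 .$$
The *minimax delay* $n^*(\rho)$ is the least $n$ for which some $T\in\mathcal C_\gamma(\mathcal U)$ has $\mathbb P(\nu<T\le\nu+n)\ge1/2$ throughout $\mathcal S_n(\rho)$. Any constant in $(0,1)$ could replace $1/2$. With an $n\times n$ diagonal matrix, define
$$q_n=Q_L\big(\operatorname{diag}(1+nh,1,\dots,1)\big),\qquad n_0(\rho)=\min\{n:q_n\le n\rho^2\}.$$

**Theorem 7.1 (Minimax delay).** Let $\gamma\to\infty$ with $\nu=o(\gamma)$ and $s_0^2/(M+L)\to\infty$. All parameters may vary with $\gamma$. For any horizon $\bar n=\gamma^{o(1)}$ and any fixed $\delta\in(0,1)$, eventually
$$n_0((1+\delta)\rho)\wedge\bar n\ \le\ n^*(\rho)\wedge\bar n\ \le\ n_0((1-\delta)\rho)\wedge\bar n .$$

**Proposition 7.2 (Explicit laws).** Let $q=Q_L(1)$, which has order $L+\sqrt{dL}$.

(a) $n_0(\rho)$ is finite if and only if $\rho^2>hq$.

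(b) If $d/L\to\infty$, then, up to replacing $\rho$ by $(1+o(1))\rho$,
$$n_0(\rho)=\left\lceil\frac{1+2h}{\big(\rho^4/(4dL)-h^2\big)_+}\right\rceil .$$

(c) Let $d$ and $\rho$ be fixed and let $hL\to\xi$. Put $\mathcal I=\frac d2\varphi(\rho^2/d)$ and $f(u)=u\rho^2-d\psi(u)$.

- If $\xi\le d\mathcal I/\rho^2$, then $n_0\sim L/\mathcal I$.
- If $d\mathcal I/\rho^2<\xi<\rho^2/2$, then $n_0\sim2L/f(u_*)$. Here $u_*$ is the unique root of $(1-u)f(u)=2\xi u$ in $(0,\rho^2/(d+\rho^2))$.
- If $\xi>\rho^2/2$, then eventually $n_0=\infty$.

The values at $h=0$ are also optimal when $H$ is known, because the proof of Theorem 6.3 leaves $H$ unchanged when $\Gamma=0$.

For example, let $A=\nu\lambda P_H$, and let the post-change signal have the same power $N\lambda$ as the history. Then $h=N(1+1/\lambda)/\nu$. Attacks of power $\rho^2$ become uniformly detectable when the history length passes
$$\nu^*=N(1+1/\lambda)\,q/\rho^2 .$$
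At this scale the excitation hypothesis holds automatically if $\lambda$ and $\rho$ are fixed and $N\asymp M\to\infty$. For $d\gg L$, the length $\nu^*$ has order $N\sqrt{dL}$. Making the plug-in bias $dh$ smaller than $\rho^2$ would take order $Nd$ samples.

## 8. Conclusion

The first-order cost of an unknown system matrix is determined by the leverage matrix, and one detector attains the resulting boundary for all sufficiently excited trajectories. The results assume Gaussian noise of known variance, a known rank, and states independent of the noise. They concern quantiles of the delay, and the constants in Algorithm 1 have not been tuned for practice. Two cases remain open: weak excitation, $s^2=O(M+\log\gamma)$, and the lower bound for structured uncertainty sets with empty interior.

## Appendix A. Preliminary Lemmas

The letter $C$ denotes universal constants, and $\|\cdot\|$ is the operator norm. Transposes never include conjugation. The notation $(U;V)$ stacks $U$ above $V$. For symmetric matrices, $P=(1\pm\delta)P'$ refers to the Loewner order.

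We use three standard Gaussian facts (Vershynin, 2018; Pisier, 1986). In the first two, $x\ge1$ and the failure probability is at most $Ce^{-x}$.

- **(G1)** A standard Gaussian $p\times k$ matrix satisfies $\|G\|\le C(\sqrt k+\sqrt{p+x})$ and $\|GG^\top-kI\|\le C(\sqrt{k(p+x)}+p+x)$.
- **(G2)** A standard Gaussian vector satisfies $|z^\top Sz-\operatorname{tr}S|\le C(\sqrt x\|S\|_F+x\|S\|)$.
- **(G3)** A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\,|\nabla F|\,\|_{L^p}$ for $p\ge2$.

**Proof of Lemma 4.1.** We have $\psi(u)=\max_{e\ge0}\{ue-\varphi(e)\}$, attained at $e=u/(1-u)$. Hence every feasible $(e_i)$ satisfies $ud\sum e_iw_i\le2L+d\sum\psi(uw_i)$. Equality holds for $e_i=uw_i/(1-uw_i)$ when $u$ makes the constraint tight. This proves (a).

By von Neumann's trace inequality, $Q_L(W)$ is the maximum of $d\operatorname{tr}(VW)$ over $V\succeq0$ with $d\operatorname{tr}\varphi(V)\le2L$. This and (2) give (b).

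The lower bounds in (c) follow from (a) and $\varphi(e)\le\min(e^2/2,e)$. For the upper bound, insert $\psi(u)\le u^2/(2(1-u))$ in (2) and optimize. ∎

If $\Delta$ has $d$ independent $\mathcal N(0,W)$ rows, then
$$\mathbb P\big(\|\Delta\|_F^2-d\operatorname{tr}W>Q_L(W)\big)\le e^{-L},\qquad\mathbb P\big(\|\Delta\|_F^2-d\operatorname{tr}W<-2\sqrt{dx}\,\|W\|_F\big)\le e^{-x}.\tag{3}$$
The first bound is Chernoff's. The second is Lemma 1 of Laurent and Massart (2000).

**Lemma A.1 (Lipschitz maps with vanishing means).** Let $\mathcal G$ have standard Gaussian measure at least $1/2$. Let $f_1,f_2:\mathcal G\to\mathbb C^{d\times N}$ be $1$-Lipschitz in Frobenius norm, with $\mathbb E[f_j\mathbf 1_{\mathcal G}]=0$ and $\mathbb E[f_1^\top f_2\mathbf 1_{\mathcal G}]=0$. Fix real matrices $V,K$ and $x\ge1$. Outside an event of probability $Ce^{-x}$, the following hold on $\mathcal G$:

(i) $|\operatorname{tr}(V^\top f_j)|\le C\sqrt x\,\|V\|_F$;

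(ii) $\|f_jK\|_F\le C(\sqrt d\,\|K\|_F+\sqrt x\,\|K\|)$;

(iii) $|\operatorname{tr}(K^\top f_1^\top f_2K)|\le C(\sqrt{dx}\,\|K^\top K\|_F+x\|K\|^2)$.

*Proof.* Extend each $f_j$ to the whole space by Kirszbraun's theorem. If a scalar $F$ has $\mathbb E[F\mathbf 1_{\mathcal G}]=0$, then
$$|\mathbb EF|\,\mathbb P(\mathcal G)=|\mathbb E[(F-\mathbb EF)\mathbf 1_{\mathcal G}]|\le\|F-\mathbb EF\|_{L^2}.$$
So (G3) bounds $\|F\|_{L^p}$ itself. For $F=\operatorname{tr}(V^\top f_j)$ this gives $\|F\|_{L^p}\le C\sqrt p\|V\|_F$.

Apply this with $p=2$ to each entry of $f_jK$ to get $\mathbb E\|f_jK\|_F^2\le Cd\|K\|_F^2$. Since $\|f_jK\|_F$ is $\|K\|$-Lipschitz, (G3) gives
$$\big\|\,\|f_jK\|_F\big\|_{L^p}\le C(\sqrt d\|K\|_F+\sqrt p\|K\|).\tag{4}$$

Finally let $S=KK^\top$ and $F=\operatorname{tr}(f_1^\top f_2S)$. Then $\mathbb E[F\mathbf 1_{\mathcal G}]=0$ and $|\nabla F|\le C(\|f_1S\|_F+\|f_2S\|_F)$. Using (4) with $S$ in place of $K$ gives $\|F\|_{L^p}\le C(\sqrt{dp}\|S\|_F+p\|S\|)$. Markov's inequality with $p=\max(2,x)$ yields all three claims. ∎

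From now on we choose coordinates in which the column space of $H$ is $\mathbb R^N\times\{0\}$. Subscripts $1$ and $2$ denote the first $N$ and last $d$ coordinates, and we regard $A$ and $J$ as $N\times N$ matrices. For $\alpha>0$, put $D=(A+\nu I)^{-1/2}$. Then
$$J^{1/2}D=A^{-1},\quad J^{1/2}D^{-1}=JA,\quad\|J\|=s^{-2},\quad\|D\|=s/\alpha,\quad\|JA\|=\alpha/s^2,\quad s^2\le\alpha.\tag{5}$$

**Lemma A.2 (Expansion of the projector).** Let $\Sigma=\Sigma^\top\in\mathbb C^{M\times M}$, and put $F=J^{1/2}(\Sigma_{11}-A)D$ and $R=\Sigma_{21}D$. Suppose that each matrix in the triple $(sF,\ R,\ s\Sigma_{22}/\alpha)$ has norm at most $\delta s$, where $\delta\le1/20$. Then the spectral projector for the $d$ eigenvalues of smallest modulus is well defined and equals
$$\Pi=[-B,\ I]^\top(I+BB^\top)^{-1}[-B,\ I],\qquad B=\tilde BJ^{1/2},\quad\|\tilde B\|\le2\delta s.\tag{6}$$
Those eigenvalues have modulus at most $2\delta\alpha$. The invariant subspace of the other eigenvalues is the range of $(I;B)$.

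Moreover, $\tilde B$ and $g=(I+BB^\top)^{-1}\tilde B$ are continuous functions of the triple, holomorphic in the interior, and zero at the origin. The functions $\tilde B-R$ and $g-R$ are $C\delta$-Lipschitz in Frobenius norm.

*Proof.* The range of $(I;B)$ is invariant if and only if $\Sigma_{21}+\Sigma_{22}B=B\Sigma_{11}+B\Sigma_{12}B$. Multiplying on the right by $D$ and using (5) turns this into
$$\tilde B=R-\tilde BF+\Sigma_{22}\tilde BA^{-1}-\tilde B\,JA\,R^\top\tilde BA^{-1}.\tag{7}$$
On the ball $\|\tilde B\|\le2\delta s$, the right side has norm at most $(\delta+4\delta^2+4\delta^3)s\le2\delta s$. Its Lipschitz constant in $\tilde B$ is at most $2\delta+4\delta^2$, in both the operator and Frobenius norms. So (7) has a unique solution in the ball. The solution is a uniform limit of polynomials in the triple that vanish at the origin.

Subtracting (7) for two triples shows that $\tilde B$ is $C$-Lipschitz, and then that $\tilde B-R$ is $C\delta$-Lipschitz. The claims for $g$ follow from $g-\tilde B=-BB^\top(I+BB^\top)^{-1}\tilde B$ and $\|B\|\le2\delta$.

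The spectrum of $\Sigma$ is the union of those of $\Sigma_-=\Sigma_{22}-B\Sigma_{12}$ and $\Sigma_+=\Sigma_{11}+\Sigma_{12}B$. By (5), $\|\Sigma_-\|\le(\delta+2\delta^2)\alpha$. Also $J^{1/2}\Sigma_+D=I+F'$ with $\|F'\|\le\delta+2\delta^2$. Thus $\Sigma_+^{-1}$ is similar to $(I+F')^{-1}A^{-1}$, and the eigenvalues of $\Sigma_+$ have modulus at least $\alpha/2$. By symmetry of $\Sigma$, the range of $[-B,I]^\top$ is a complementary invariant subspace. This gives (6). ∎

**Lemma A.3 (Stability of leverage).** Let $\Omega$ and $\Psi$ be real symmetric, with $\|J^{1/2}(\Omega-A)D\|\le\delta$ and $\|\Psi-I\|\le\delta\le1/4$. Then $\Omega^{-1}(\Omega+\nu\Psi)\Omega^{-1}=(1\pm C\delta)J$.

*Proof.* Put $F=J^{1/2}(\Omega-A)D$, so that $\Omega^{-1}=D(I+F)^{-1}J^{1/2}$. The matrix in question equals
$$J^{1/2}(I+F)^{-\top}\big[I+AD^2F+\nu D(\Psi-I)D\big](I+F)^{-1}J^{1/2}.$$
The bracket is within $2\delta$ of $I$. ∎

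## Appendix B. Complete Proof of Theorems 6.1 and 6.2

Fix a split $(\nu,n)$ with no attack up to time $\nu$. Write
$$Y=(\Theta;0)+E,\qquad Z=(\Phi;X)+G,$$
where $E$ and $G$ are the noise matrices. Then $A=\Theta\Theta^\top$ and $\|X\|_F^2=\mathcal E$. The block $\Phi$ includes the part of the attack inside the column space. In this appendix $\Gamma$ is computed from $\Phi$, and Step 6 accounts for the difference. Put
$$L=L_n,\quad\kappa=M+L,\quad\eta=2\varepsilon^2,\quad K=J^{1/2}\Phi,\quad\Gamma=K^\top K,\quad W=I+\Gamma,\quad Q=Q_L(W).$$
Call an event *likely* if it fails with probability at most $Cme^{-2L}$.

**Step 1: the excitation check.** Write $\Theta=A^{1/2}V_0^\top$ with $V_0^\top V_0=I_N$. Let $\mathcal G$ be the set of $\Xi\in\mathbb C^{M\times\nu}$ with
$$\|\Xi V_0\|\le C\sqrt\kappa,\qquad\|\Xi\|\le C(\sqrt\nu+\sqrt\kappa),\qquad\|\Xi\Xi^\top\|\le C(\sqrt{\nu\kappa}+\kappa).\tag{8}$$
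By (G1), it is likely that every $\Xi_r=E+\mathrm iE^{(r)}$ lies in $\mathcal G$. For the third bound, apply (G1) to $(E;E^{(r)})$ and note that the two terms $\nu I$ cancel in $\Xi_r\Xi_r^\top$. It is also likely that (8) holds with $E$ in place of $\Xi$ and $EE^\top-\nu I$ in place of $\Xi\Xi^\top$.

Let $Y_0=(\Theta;0)+EV_0V_0^\top$. Then
$$YY^\top-\nu I=Y_0Y_0^\top+(EE^\top-\nu I)-EV_0V_0^\top E^\top .$$
Weyl's inequalities give $|\hat\alpha_N-\alpha|\le C(\sqrt{(\alpha+\nu)\kappa}+\kappa)$. The derivative of $x/\sqrt{x+\nu}$ lies between $0$ and $(x+\nu)^{-1/2}$. Hence
$$|\hat s-s|\le2\big|\sqrt{\hat\alpha_N+\nu}-\sqrt{\alpha+\nu}\big|\le C\sqrt\kappa .$$

So if $s<\sqrt\kappa/\eta$, it is likely that the split is skipped. Under the hypothesis of Theorem 6.2, it is likely that the check is passed. In Steps 2–4 we assume
$$\kappa\le\eta^2s^2 .\tag{9}$$

By (5), (8) and (9), every $\Xi\in\mathcal G$ has $\|\Xi V_0\|\le C\eta s$ and $\|\Xi\Xi^\top\|\le C\eta\alpha$. For $\Sigma=((\Theta;0)+\Xi)((\Theta;0)+\Xi)^\top$ we have $\Sigma_{22}=\Xi_2\Xi_2^\top$ and
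$$F=J^{1/2}\big(A^{1/2}(\Xi_1V_0)^\top+\Xi_1V_0A^{1/2}+\Xi_1\Xi_1^\top\big)D,\qquad R=\big(\Xi_2V_0A^{1/2}+\Xi_2\Xi_1^\top\big)D.$$
By (5), Lemma A.2 applies with $\delta=C\eta$. The same computation shows that it applies to $YY^\top-\nu I$.

**Step 2: the threshold.** Apply Lemma A.2 to $\Sigma=YY^\top-\nu I$. Since $\hat\alpha_N\ge(1-C\eta)\alpha$, the leading $N$-dimensional eigenspace is the range of $U=(I;B)$. With $\Omega=U^\top\Sigma U$,
$$\hat J=U\Omega^{-1}(\Omega+\nu U^\top U)\Omega^{-1}U^\top .$$
Moreover,
$$J^{1/2}(\Omega-A)D=F+JAR^\top\tilde BA^{-1}+J\tilde B^\top R+J\tilde B^\top\Sigma_{22}\tilde BA^{-1}$$
has norm at most $C\eta$. Lemma A.3 and Step 1 give
$$\hat J_{11}=(1\pm C\eta)J,\qquad\|\hat J\|=\hat s^{-2}\le4s^{-2}.\tag{10}$$

Condition on $Y$. Put $S=\hat J^{1/2}(\Phi;X)$ and $\tilde G=\hat J^{1/2}G$, and let $P$ project onto the row space of $S$. Both $\hat J$ and $P$ have rank at most $N$. By (G1), it is likely that
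$$\|\tilde GP\|\le C\eta,\qquad\|\tilde G\tilde G^\top-n\hat J\|\le C\eta^2(1+\sqrt{n/\kappa}).$$
We also have $\pm(S\tilde G^\top+\tilde GS^\top)\preceq\eta SS^\top+\eta^{-1}\|\tilde GP\|^2I$. Therefore
$$\pm\big(\hat J^{1/2}(ZZ^\top-nI)\hat J^{1/2}-SS^\top\big)\preceq\eta SS^\top+\beta I,\qquad\beta=C\eta(1+\sqrt{n/\kappa}).$$

Let $\lambda_i$ be the eigenvalues of $S^\top S$ in decreasing order, order the $\hat\lambda_i$ likewise, and put $k=\min(n,N)$. Then $|\hat\lambda_i-\lambda_i|\le\eta\lambda_i+\beta$ for $i\le k$, and both vanish for $i>k$. Since $\sqrt{n/\kappa}\,(\sqrt{dLN}+L)\le2\sqrt{ndL}$, Lemma 4.1(c) gives $\beta Q_L(I_k)\le C\eta Q_L(I_n)$. Hence
$$Q_L(\hat W)=(1\pm C\eta)\,Q_L(I+S^\top S).$$

By Lemma 4.1(c) and (9), every real matrix $X'$ with $n$ columns satisfies
$$Q_L(X'^\top X'/s^2)\le C\eta^2\|X'\|_F^2.\tag{11}$$
Now $S^\top S\preceq(1+\eta)\Phi^\top\hat J_{11}\Phi+(1+\eta^{-1})\|\hat J\|X^\top X$, and $S^\top S=\Phi^\top\hat J_{11}\Phi$ when $X=0$. With (10) and (11), it is thus likely that
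$$Q_L(\hat W)\le(1+C\eta)Q+C\eta\mathcal E,\qquad\text{and}\qquad Q_L(\hat W)\ge(1-C\eta)Q\ \text{ if }X=0.\tag{12}$$

**Step 3: cancellation of the bias.** Regard $R$, $\tilde B$ and $g$ as functions of $\Xi\in\mathcal G$. On $\mathcal G$,
$$\|\Xi\|\le C\alpha/s,\qquad\|D(\Theta+\Xi_1)\|\le C,\qquad\|J^{1/2}(\Theta+\Xi_1)\|\le C\alpha/s^2 .$$
Each block of $\Sigma$ is a product of two factors from $\{\Theta+\Xi_1,\ \Xi_2\}$. Changing one factor at a time and using (5) shows that the triple in Lemma A.2 is a $C$-Lipschitz function of $\Xi$ on $\mathcal G$. So $R$ and $g$ are $C$-Lipschitz, while $\tilde B-R$ and $g-R$ are $C\eta$-Lipschitz.

If $\Xi\in\mathcal G$ and $\omega\in\mathbb C$ with $|\omega|\le1$, then $\omega\Xi\in\mathcal G$. Evaluated at $\omega\Xi$, each of these four functions is holomorphic in $\omega$ and vanishes at $\omega=0$. The same is true of each product $f_1^\top f_2$ of two of them. Their averages over $|\omega|=1$ are therefore zero. The set $\mathcal G$ and the law of $\Xi_r$ are invariant under multiplication by unit scalars. Thus the mean conditions of Lemma A.1 hold exactly.

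Let $Z_0=(\Phi;0)+G$. By (6),
$$\begin{aligned}
&\operatorname{tr}(Z_0^\top\Pi Z_0)-\operatorname{tr}\big[(G_2-RK)^\top(G_2-RK)\big]\\
&\quad=\operatorname{tr}\big(K^\top[(\tilde B-R)^\top g+R^\top(g-R)]K\big)+2\operatorname{tr}\big(G^\top(B^\top gK;\,(R-g)K)\big)+\operatorname{tr}\big(G^\top(\Pi-P_H^\perp)G\big).
\end{aligned}$$
We bound the three terms at level $x=2L$.

- By Lemma A.1(iii), the first has modulus at most $C\eta(\sqrt{dL}\|\Gamma\|_F+L\|\Gamma\|)$.
- Given $\Xi$, the second is linear in $G$. By Lemma A.1(ii) and $\|B\|\le C\eta$, it has modulus at most $C\eta(\sqrt{dL}\|K\|_F+L\|K\|)$.
- The matrix $\Pi-P_H^\perp$ has trace zero, rank at most $2d$ and norm at most $C\eta$. By (G2), the third has modulus at most $C\eta(\sqrt{ndL}+L)$.

We have $\|K\|_F\le\|W\|_F$ and $\|K\|\le\|W\|$. By Lemma 4.1(c), each bound is at most $C\eta Q$. It is likely that this holds for all $m$ replicates.

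**Step 4: averaging the replicates.** Condition on $E_1$ and on all $E_1^{(r)}$. Put
$$V=(\Theta+E_1)^\top DK,\qquad U_r=E_1^{(r)\top}DK,\qquad\Delta=G_2-E_2V .$$
For replicate $r$ we have $RK=(E_2+\mathrm iE_2^{(r)})(V+\mathrm iU_r)$. The average over $r$ of $\operatorname{Re}\operatorname{tr}[(G_2-RK)^\top(G_2-RK)]$ is therefore $\|\Delta\|_F^2+\Upsilon$, where
$$\Upsilon=\frac1m\sum_r\Big(2\langle\Delta,E_2^{(r)}U_r\rangle+\|E_2^{(r)}U_r\|_F^2-\|E_2U_r+E_2^{(r)}V\|_F^2\Big).$$
The conditional mean of $\Upsilon$ is $-d\|V\|_F^2$.

With $F$ from Step 2,
$$D(\Theta+E_1)(\Theta+E_1)^\top D=I+AD^2F=(1\pm C\eta)I.\tag{13}$$
Stack the $E_1^{(r)}$ into an $mN\times\nu$ matrix $\mathbf E$. Since $mN\le8\kappa/\eta^2\le8\alpha$, it is likely that $\|\mathbf E\|\|D\|\le C$.

The variable $\Upsilon$ is a sum, over the $d$ rows, of the same quadratic form in the rows of $G_2,E_2,E_2^{(1)},\dots,E_2^{(m)}$. Up to symmetry, the nonzero blocks of its matrix are as follows.

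| Position | Block |
|---|---|
| $(E_2^{(r)},E_2^{(r)})$ | $(U_rU_r^\top-VV^\top)/m$ |
| $(E_2^{(r)},G_2)$ | $U_r/m$ |
| $(E_2^{(r)},E_2)$ | $-(U_rV^\top+VU_r^\top)/m$ |
| $(E_2,E_2)$ | $-\mathbf E^\top(I_m\otimes DKK^\top D)\mathbf E/m$ |

Each block of the first three types has operator norm at most $C\|W\|/m$ and Frobenius norm at most $C\|W\|_F/m$. These blocks form one block diagonal and two block columns. The last block has operator norm at most $C\|W\|/m$ and Frobenius norm at most $C\|W\|_F/\sqrt m$.

The whole matrix thus has operator norm at most $C\|W\|/\sqrt m$ and Frobenius norm at most $C\|W\|_F/\sqrt m$. Since $m^{-1/2}\le\eta$, (G2) makes it likely that $|\Upsilon+d\|V\|_F^2|\le C\eta Q$.

Let $\Lambda_0$ be $\Lambda$ computed with $Z_0$ in place of $Z$, and put $W_V=I+V^\top V$. By Step 3 and (13), it is likely that
$$\big|\Lambda_0-(\|\Delta\|_F^2-d\operatorname{tr}W_V)\big|\le C\eta Q,\qquad W_V\preceq(1+C\eta)W.\tag{14}$$
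Given $E_1$, the rows of $\Delta$ are independent $\mathcal N(0,W_V)$.

**Step 5: proof of Theorem 6.1.** With no change, $X=0$ and $\Lambda=\Lambda_0$. If (9) fails, it is likely that the split is skipped. Otherwise apply (3) at level $L+1$, together with (14) and $1/L\le\eta$. Outside an event of probability $e^{-L-1}+Cme^{-2L}$,
$$\Lambda\le(1+C\eta)Q\le(1+\varepsilon)(1-C\eta)Q\le(1+\varepsilon)Q_L(\hat W).$$
The middle inequality holds for small $\varepsilon_0$ because $\eta=2\varepsilon^2$. The last is (12).

Since $m\le2L$ and $L$ is large, this split causes an alarm with probability at most $e^{-L_n}$. Summing over $n$ gives $\mathbb P(T_\varepsilon=t)\le1/\gamma$. ∎

**Step 6: proof of Theorem 6.2.** Let $W_\theta$ be the matrix in the statement, computed from the states alone. The attack contributes to $\Phi$ a matrix of squared Frobenius norm at most $\mathcal E$. As in Step 2, (11) gives $Q\le(1+\eta)Q_L(W_\theta)+C\eta\mathcal E$. For large $C_1$ and then small $\varepsilon_0$, the hypothesis implies $\mathcal E\ge(1+C_1\varepsilon/2)Q$.

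For each replicate, (6) gives
$$\operatorname{tr}(Z^\top\Pi Z)-\operatorname{tr}(Z_0^\top\Pi Z_0)=\operatorname{tr}\big(X^\top(I+BB^\top)^{-1}X\big)-2\operatorname{tr}(X^\top gK)+2\operatorname{tr}\big((0;X)^\top\Pi G\big).$$
The first term has real part at least $(1-C\eta)\mathcal E$. Take $x=\varepsilon^2L$. By Lemma A.1(i) and a Gaussian tail bound, the other two have modulus at most
$$C\sqrt{x\|W\|\mathcal E}\le C\varepsilon\sqrt{Q\mathcal E}\le C\varepsilon\mathcal E .$$
By (3) and (14), $\Lambda_0\ge-C\varepsilon Q$.

So $\Lambda\ge(1-C\varepsilon)\mathcal E$, and (12) holds, outside an event of probability $Cme^{-\varepsilon^2L}\le\gamma^{-\varepsilon^2/2}$. By (12), the threshold is at most $(1+C\varepsilon)Q+C\eta\mathcal E$. These constants do not depend on $C_1$. For $C_1$ large and $\varepsilon_0$ small, $\Lambda$ exceeds the threshold. ∎

## Appendix C. Complete Proof of Theorem 6.3

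We tilt the column space at random and choose the attack to offset the tilt on the post-change states. Let $\delta$ be a sufficiently small multiple of $\varepsilon$. Here $o(1)$ denotes a quantity that tends to zero as $C_\varepsilon\to\infty$ with $\delta$ fixed, uniformly in all other parameters.

After a rotation and a reparametrization of the states, $H=(I;0)$. Let $\Theta$ and $\Phi$ hold the given pre-change and post-change states, and put $K=J^{1/2}\Phi$.

**The prior.** Write $W=O\operatorname{diag}(w_i)O^\top$ with $O$ orthogonal. Let $(e_i)$ attain $Q'=Q_{(1-10\delta)L}(W)$ in Lemma 4.1(a). By Lemma 4.1(b), $Q'\ge(1-10\delta)Q_L(W)$.

Let $\zeta_0\in\mathbb R^{d\times n}$ have independent entries. In column $i$ they are $\mathcal N(0,e_i)$ if $e_i\le\delta^{-2}$, and they equal $\sqrt{e_i}$ otherwise. Put
$$\zeta=\zeta_0O^\top,\qquad X=\zeta W^{1/2},\qquad\tilde b=-\zeta W^{-1/2}K^\top,\qquad b=\tilde bJ^{1/2}.$$
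Use the system matrix $H_b=(I;b)$, the post-change states $\Phi$, and the attack $(0;X)$. The post-change mean is
$$(\Phi;\ b\Phi+X)=(\Phi;\ \zeta W^{-1/2}).\tag{15}$$
If $\nu\le\delta\alpha$, keep the pre-change states $\Theta$. Otherwise draw them i.i.d. from $\mathcal N(0,A/\nu)$, independently of $\zeta$. In the latter case $\nu>\delta s^2$, so $N/\nu=o(1)$.

**The scenario is admissible with probability $1-o(1)$.** We have $\mathbb E\|X\|_F^2=Q'$, and Lemma 4.1(c) gives
$$\operatorname{Var}\|X\|_F^2\le2\delta^{-2}\|W\|Q'\le CQ'^2/(\delta^2L).$$
So $\|X\|_F^2\ge(1-\delta)Q'$ with probability $1-o(1)$.

Let $\zeta_*$ consist of the columns of $\zeta_0$ with $w_i>1$. There are at most $N$ of them, and $\tilde b\tilde b^\top\preceq\zeta_*\zeta_*^\top$. For the deterministic columns, $\varphi(e_i)\ge(1-\delta)e_i$, so their total squared norm is at most $4L$. For the Gaussian columns, $\varphi(e)\ge e^2/(2(1+e))$ gives $d\sum e_i^2\le8L/\delta^2$. The Gram matrix of those in $\zeta_*$ has expected squared Frobenius norm at most $(d+N+2)\,d\sum e_i^2$. Hence
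$$\mathbb E\|\tilde b\tilde b^\top\|_F^2\le C\delta^{-2}L(M+L).\tag{16}$$

Since $\|b\|^4\le\|\tilde b\tilde b^\top\|_F^2/s^4$, we have $\|b\|\le\delta$ with probability $1-o(1)$. Then $H_b\in\mathcal U$. Each column $x$ of $X$ satisfies
$$\|P_{H_b}^\perp(0;x)\|^2=x^\top(I+bb^\top)^{-1}x\ge\|x\|^2/(1+\delta^2).$$
So the convention of Section 3 holds, and $\mathcal E\ge(1-\varepsilon)Q_L(W)$.

Let $A'$ be the Gram matrix of the new pre-change states. Either $A'=A$, or $\mathbb E\|A^{-1/2}A'A^{-1/2}-I\|\le C\sqrt{N/\nu}=o(1)$. In the latter case (5) gives
$$\mathbb E\|J^{1/2}(A'-A)D\|\le C\sqrt{N/\nu+N/\alpha}=o(1).$$
The new leverage matrix is $\Phi^\top A'^{-1}(A'+\nu\Psi)A'^{-1}\Phi$ with $\Psi=(I+b^\top b)^{-1}$. By Lemma A.3, it equals $(1\pm\varepsilon)\Gamma$ with probability $1-o(1)$. With the same probability $A'=(1\pm\delta)A$, so the new excitation is at least $(1-\delta)s$.

**Reduction to a Gaussian shift.** Let $\mathbb P_1$ be the law of the first $\nu+n$ observations under this prior. Let $\mathbb P_0$ be their law when $\zeta$ is replaced by $0$. This is a mixture of no-change laws with matrix $H$. The upper blocks $(Y_1,Z_1)$ are independent of $\zeta$ and have the same law under both measures.

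Given $Y_1$ and $\zeta$, the block $Y_2$ is Gaussian with mean $\tilde bV$ and independent columns. There are two cases.

- For deterministic states, $V=J^{1/2}\Theta$ and $\|V\|^2=1+\nu/\alpha\le1+\delta$. The column covariance is $I$.
- For Gaussian states, conditioning gives $V=DY_1$, which has i.i.d. $\mathcal N(0,1/\nu)$ entries. The column covariance is $I+bAD^2b^\top=I+\tilde bA^{-1}\tilde b^\top$.

In both cases the event $\mathcal V=\{\|V\|^2\le1+\delta\}$ has probability $1-o(1)$.

Let $\tilde{\mathbb P}$ be obtained from $\mathbb P_1$ by replacing that column covariance with $I$. The chain rule, data processing, (16) and $\nu/\alpha^2\le s^{-2}$ give
$$\mathrm{KL}(\mathbb P_1\|\tilde{\mathbb P})\le\frac{\nu}{4\alpha^2}\,\mathbb E\|\tilde b\tilde b^\top\|_F^2=o(1)\,L.\tag{17}$$

By (15), under $\tilde{\mathbb P}$ and given the upper blocks, $[Y_2,Z_2]$ equals $\zeta S$ plus standard Gaussian noise, where
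$$S=W^{-1/2}[-K^\top V,\ I_n].$$
On $\mathcal V$ we have $SS^\top\preceq(1+\delta)I$. Hence $[Y_2,Z_2]$ can be simulated from an observation of $\sqrt{1+\delta}\,\zeta_0$ in standard Gaussian noise. To do so, multiply on the right by $O^\top S/\sqrt{1+\delta}$ and add independent noise to restore unit covariance. The same operation maps pure noise to the conditional law under $\mathbb P_0$.

**The likelihood ratio.** Put $p=\delta^3$. Consider one entry of that observation, with parameter $e=e_i$, and let $e'=(1+\delta)e$. We compute the logarithm of the $(1+p)$-th moment of its likelihood ratio under pure noise.

- For a Gaussian entry it is $\frac p2\varphi(e')+\frac12\psi(pe')$. Here $p(1+e')\le3\delta$, so $\psi(pe')\le p^2e'^2\le6\delta p\,\varphi(e')$. Also $\varphi(e')\le(1+\delta)^2\varphi(e)$.
- For a deterministic entry it is $p(1+p)e'/2$, and $e\le\varphi(e)/(1-\delta)$.

In both cases it is at most $\frac p2(1+9\delta)\varphi(e)$. Summing over the entries and using data processing, $\ell=d\tilde{\mathbb P}/d\mathbb P_0$ satisfies
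$$\mathbb E_0[\ell^{1+p}\mathbf 1_{\mathcal V}]\le\exp\{p(1+9\delta)(1-10\delta)L\}\le\exp\{p(1-\delta)L\}.$$

Adjoin the randomization of $T$ to all three measures, and let $\mathcal D=\{\nu<T\le\nu+n\}\cap\mathcal V$. Then $\mathbb P_0(\mathcal D)\le n/\gamma=e^{-L}$. Hölder's inequality gives
$$\tilde{\mathbb P}(\mathcal D)\le\exp\{-p\delta L/(1+p)\}\le e^{-\delta^4L/2}.$$
Data processing for the indicator of $\mathcal D$, together with (17), now gives
$$\mathbb P_1(\mathcal D)\le\frac{\mathrm{KL}(\mathbb P_1\|\tilde{\mathbb P})+\log2}{\delta^4L/2}=o(1).$$
So the prior average of the detection probability is $o(1)$, while the admissible scenarios have prior probability $1-o(1)$. For large $C_\varepsilon$, some admissible scenario has detection probability at most $\varepsilon$. ∎

## Appendix D. Proofs for Section 7

**Proof of Theorem 7.1.** Fix $\varepsilon$ small in terms of $\delta$. If $\operatorname{tr}\Gamma\le nh$, the eigenvalues of $\Gamma$ lie in the simplex whose vertices are $0$ and $nh$ times the coordinate vectors. Convexity, symmetry and monotonicity give $Q_L(W)\le q_n$.

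Suppose that $n=n_0((1-\delta)\rho)\le\bar n$. Every scenario in $\mathcal S_n(\rho)$ then has $Q_{L_n}(W)\le(1+o(1))(1-\delta)^2\mathcal E$. By Theorems 6.1 and 6.2, $\mathbb P(\nu<T_\varepsilon\le\nu+n)\to1$ uniformly. This proves the upper bound.

Now let $n<n_0((1+\delta)\rho)\wedge\bar n$, so that $q_n>(1+\delta)^2n\rho^2$. Choose a history with $s=2s_0$ and a constant post-change state with $\operatorname{tr}\Gamma=nh/(1+\varepsilon)$. Then $\Gamma$ has rank at most one, so $Q_L(W)\ge q_n/(1+\varepsilon)$. For each $T$, Theorem 6.3 produces a scenario in $\mathcal S_n(\rho)$ with detection probability at most $\varepsilon$. This proves the lower bound. ∎

**Proof of Proposition 7.2.** Part (a) follows from
$$(1+nh)q\le q_n\le nhq+2\sqrt{ndL}+2L .$$

For (b), Lemma 4.1(c) gives $q_n=(1+O(\sqrt{L/d}))\cdot2\sqrt{dL(n+2nh+n^2h^2)}$, uniformly in $n$. Solving $q_n\le n\rho^2$ gives the formula.

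For (c), the function $f$ is strictly concave, with $f(0)=0$ and maximum $2\mathcal I$ at $u_0=\rho^2/(d+\rho^2)$. The function $\chi(u)=(1-u)f(u)/(2u)$ is strictly decreasing where $f>0$. It satisfies $\chi(0+)=\rho^2/2$ and $\chi(u_0)=d\mathcal I/\rho^2$. In the first case set $u_*=u_0$.

If $q_n\le n\rho^2$, the minimizer $u$ in (2) satisfies $u(1+nh)<1$ and $2L\le nf(u)$. These imply $hL<\chi(u)$. Hence $f(u)\le f(u_*)+o(1)$, and $n\ge(2/f(u_*)-o(1))L$.

Conversely, fix $0<u<u_*$, so that $\chi(u)>\xi$. Take $n=\lceil yL\rceil$ with $y$ slightly above $2/f(u)$. Then $u(1+nh)$ stays below a constant smaller than $1$, so $\psi(u(1+nh))=O(1)$. By (2), eventually $q_n\le n\rho^2$. Letting $u\uparrow u_*$ proves the first two cases. The third follows from (a) and $q\ge2L$. ∎
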